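# Bosonic MACs with General Message Sets: The First-Order Capacity Region for Non-Resonant Gains and the Loss at Resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classical communication over the single-mode bosonic multiple-access channel (MAC) with any number of mutually unentangled transmitters, general message sets, loss, and thermal noise. The gains, photon budgets, and noise scale as powers of a parameter $P\to\infty$. Codewords may be non-Gaussian and entangled across channel uses. We determine the capacity region to within $o(\log P)$ whenever the gains are non-resonant. This holds, in particular, when their ratios are constant multiples of arbitrary real powers of $P$. The region is described by one function on the real line, subject to one reflection inequality per transmitter. We then show that non-resonance cannot be dropped. In a three-transmitter example, a relative change of order $P^{-1/2}$ in the gains removes at least a quarter of one transmitter's first-order capacity. Thus the orders of magnitude of the gains do not determine the capacity, as they do for the classical Gaussian MAC. For non-resonant gains we also obtain the first-order covert capacity region under thermal jamming with secret keys.

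## I. Introduction

In a bosonic MAC, several transmitters feed optical modes into a passive interferometer and a receiver observes one output port. Yen and Shapiro [2] introduced the lossless channel with two transmitters. They showed that coherent states attain the sum capacity and that squeezing can raise the individual rates. They bounded each individual rate by the capacity of a lossless link, and noted that non-Gaussian states may be needed. Anderson and Bash [3] added loss and thermal noise, and left open both the individual capacities and the role of non-Gaussian states. Coherent-state regions for more transmitters appear in [4], [5].

ZivariFard and Wang [1] recently studied covert communication over quantum MACs with an arbitrary assignment of messages to transmitters. For their three-transmitter bosonic MAC they obtain a coherent-state inner bound and no converse. Even without a warden, the published inner and outer bounds for bosonic MACs can differ by an unbounded number of bits.

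In this paper, we treat the bosonic MAC with any number of transmitters and the general message sets of [1]. We work to first order, in the sense of the generalized degrees of freedom of [6]. Theorem 1 gives an outer bound for all gains and all codewords. Theorem 2 shows that it is tight when the gains are non-resonant. Theorem 3 shows that it can fail to be tight when the ratio of two gains approaches a rational number at a polynomial rate. For non-resonant lossless channels with integer gain exponents and large equal budgets, we evaluate the individual capacities in closed form. Whether Gaussian states are first-order optimal is then decided by the parity of an exponent.

The converse follows the output entropy as Gaussian noise is added. Its main ingredient is an uncertainty relation: a state that resolves displacements at one scale cannot also resolve them at the reciprocal scale. Each transmitter imposes this relation at the receiver, centered at its own gain. The achievability scheme uses comb states with structure on many scales. The combs are generated by monomials in the gains, so they remain aligned in the interferometer.

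The closest earlier uses of non-Gaussian states concern quantum transmission through a two-port beam splitter with a prepared environment. Lami et al. [7] use Fock states. Wang and Jiang [8] use the grid states of [9], with constructions that depend on whether the transmissivity is rational, and Voss et al. [10] use comb states. Alignment by monomials comes from real interference alignment [11], and sensitivity to the arithmetic of the gains is known for the classical interference channel [12]. Here that sensitivity appears with a single receiver. Data processing along the Gaussian noise semigroup follows König and Smith [13].

*Notation:* Logarithms are to base 2, $[T]=\{1,\dots,T\}$, and $z^+=\max\{z,0\}$. For a set $W$ of reals, $|W|$ is its Lebesgue measure. The von Neumann entropy is $S(\rho)$. The thermal state $\tau_N$ has entropy $g(N)=(N+1)\log(N+1)-N\log N$, the maximum at mean photon number $N$, and $0\le g(N)-\log(1+N)\le\log e$. Quadratures satisfy $[\hat q,\hat p]=i$, and $\chi_\rho$ is the characteristic function of $\rho$. We write $\mathcal L_\lambda$ for the pure-loss channel and $\mathcal A_G$ for the quantum-limited amplifier.

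Section II states the problem and Section III introduces resolution profiles. Section IV gives the main results, Section V works out examples, and Section VI concludes. The main proofs are in the appendices.

## II. Problem Statement

### A. Channel and Codes

There are $T$ transmitters and $S$ independent uniform messages. Transmitter $t$ knows the messages with indices in $\mathcal I_t\subseteq[S]$, and every message is known to some transmitter. The received mode is

$$
\hat b=\sum_{t=1}^T\sqrt{\eta_t}\,\hat a_t+\sqrt{\eta_0}\,\hat a_0,\qquad \eta_0=1-\sum_{t=1}^T\eta_t\ge0, \tag{1}
$$

where the gains $\eta_1,\dots,\eta_T$ are positive and $\hat a_0$ is in the state $\tau_{N_0}$.

**Definition 1 (Code).** In a code of length $n$, Transmitter $t$ maps its messages to an arbitrary $n$-mode state. Its photon number per mode, averaged over the messages, is at most $N_t$. Given the messages, the joint input is the tensor product of these $T$ states. The receiver decodes all messages by a joint measurement. The capacity region $\mathcal C$ is the closure of the set of rate tuples achievable with vanishing average error probability.

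### B. Asymptotic Regime

We consider a family of channels, indexed by $P\to\infty$, with

$$
\eta_t=P^{\mu_t+o(1)},\qquad N_t=P^{\alpha_t+o(1)},\qquad \eta_0(N_0+1)=P^{\nu+o(1)}. \tag{2}
$$

Here $0\ge\mu_1\ge\dots\ge\mu_T$ and $\alpha_t\ge0$. We allow $\nu=-\infty$, which covers the lossless case. The block length tends to infinity before $P$ does.

**Definition 2 (First-Order Region).** The family has first-order capacity region $\mathcal D$ if two conditions hold. Every limit point of $R(P)/\log P$, with $R(P)\in\mathcal C(P)$, lies in $\mathcal D$. Every point of $\mathcal D$ is the limit of such a function as $P\to\infty$.

**Definition 3 (Non-Resonance).** Let $\lambda_t=\eta_t/\eta_1$. The *order* of a monomial $\prod_{t\ge2}\lambda_t^{k_t}$ is $\sum_tk_t(\mu_t-\mu_1)$. The family is *non-resonant* if every fixed integer combination of monomials of a common order $e$ either vanishes for all large $P$ or has absolute value $P^{e+o(1)}$.

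Either of the following conditions is sufficient.

1. The ratios are $\lambda_t=c_tP^{\mu_t-\mu_1}$ for constants $c_t>0$. Each combination is then a constant times $P^e$.
2. The numbers $\mu_t-\mu_1$, $t\ge2$, are linearly independent over $\mathbb Q$. Distinct monomials then have distinct orders.

### C. Covertness with Cooperative Jamming

We also consider the cooperative jamming model of [1, Sec. II-E], in which each transmitter sends $\tau_{N_t}^{\otimes n}$ when there is no communication. Unlike [1], we give each transmitter an independent secret key of unlimited size, shared with the receiver. Error probability and photon number are also averaged over the keys. A code is *covert* if its average input state equals $\bigotimes_t\tau_{N_t}^{\otimes n}$. No warden can then detect communication, whatever its channel.

## III. Resolution Profiles

Let $\rho$ be an $n$-mode state of finite energy. We write $\rho*u$ for $\rho$ after an isotropic Gaussian random displacement that adds $u$ photons per mode. For $0\le u\le v$, define

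$$
H_\rho(u)=\tfrac1nS(\rho*u),\qquad I_\rho(u,v)=H_\rho(v)-H_\rho(u).
$$

Thus $nI_\rho(u,v)$ is the Holevo information of a Gaussian displacement of variance $v-u$ applied to $\rho*u$. It measures how well $\rho$ resolves displacements between the scales $u$ and $v$. The next two lemmas are proved in Appendix A.

**Lemma 1 (Basic Properties).**

(i) $I_\rho(u,v)$ is convex in $\rho$, and $0\le I_\rho(u,v)\le\log(v/u)$.

(ii) Let $\rho'$ be the state of $\sqrt\eta\,\hat a+\sqrt{1-\eta}\,\hat a'$, where $\hat a$ is in the state $\rho$ and $\hat a'$ is independent of it. Then $I_{\rho'}(u,v)\le I_\rho(u/\eta,v/\eta)$.

(iii) $S(\mathcal L_\lambda\rho)\ge S(\rho)+n\log\lambda$ and $S(\mathcal A_G\rho)\ge S(\rho)+n\log G$. In particular, $H_\rho(u)\ge\log(1+u)$.

(iv) If $\rho$ has $N$ photons per mode and $1-\lambda,\,G-1\le u$, then $S(\mathcal A_G\mathcal L_\lambda\rho)\le S(\rho)+2ng(u(N+1))$. In particular, $I_\rho(0,u)\le2g(u(N+1))$.

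**Lemma 2 (Uncertainty Between Reciprocal Scales).** For every finite-energy state on any number of modes and all $0<u\le v$,

$$
I_\rho(u,v)+I_\rho(1/v,1/u)\le\log(v/u)+4. \tag{3}
$$

We call $z$ the *level* of the variance $P^z$. For $\emptyset\ne\mathcal S\subseteq[S]$, let $\mathcal T_{\mathcal S}$ be the set of transmitters that know some message in $\mathcal S$. Define

$$
x=\max\Big\{\nu,\ \max_t(\mu_t-\alpha_t)\Big\},\qquad y_{\mathcal S}=\max_{t\in\mathcal T_{\mathcal S}}(\mu_t+\alpha_t). \tag{4}
$$

The receiver resolves nothing below level $x$, and the messages in $\mathcal S$ cannot reach above level $y_{\mathcal S}$.

**Definition 4 (Admissible Profile).** A measurable function $\gamma:\mathbb R\to[0,1]$ is *admissible* if it vanishes below $x$ and, for almost every $z$,

$$
\gamma(z)+\gamma(2\mu_t-z)\le1\qquad\text{for all }t\in[T]. \tag{5}
$$

The associated region is

$$
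\mathcal D=\bigcup_{\gamma\text{ admissible}}\Big\{d\in\mathbb R_{\ge0}^S:\ \sum_{s\in\mathcal S}d_s\le\int_{-\infty}^{y_{\mathcal S}}\gamma(z)\,dz\ \text{ for all }\mathcal S\ne\emptyset\Big\}. \tag{6}
$$

## IV. Main Results

### A. The First-Order Capacity Region

**Theorem 1 (Outer Bound).** For every family (2) and all message sets, every limit point of $R(P)/\log P$, with $R(P)\in\mathcal C(P)$, lies in $\mathcal D$.

**Theorem 2 (First-Order Capacity Region).** Every non-resonant family (2), with any number of transmitters and any message sets, has first-order capacity region $\mathcal D$.

Theorems 1 and 2 are proved in Appendices B and C.

**Remark 1 (Interpretation).** The value $\gamma(z)$ is the fraction of level $z$ that carries information. Coherent states use only the levels above $\max\{x,\mu_1\}$, and squeezed states can use half of every level above $x$. A transmitter contributes its inequality (5) even if it sends no message. The codewords in Appendix C are products of single-mode states. Hence entanglement across channel uses gives no first-order gain for non-resonant families.

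**Corollary 1 (Covert Communication).** For a non-resonant family with thermal jamming and secret keys as in Section II-C, the first-order covert capacity region is $\mathcal D$.

Corollary 1 is proved in Appendix E.

### B. Resonant Gains

**Theorem 3 (Loss at Resonance).** Fix positive integers $p$ and $q$. Let $T=3$, $\eta_0=0$, $N_1=N_2=N_3=P$, and

$$
\eta_1:\eta_2:\eta_3=p(1+\epsilon):q:P^{-1}.
$$

Let $C_3$ be the capacity of a message known only to Transmitter 3.

(i) If $\epsilon\ge0$ is constant, then $C_3=(1+o(1))\log P$.

(ii) If $\epsilon=P^{-1/2}$, then

$$
C_3\le\Big(1-\frac1{2(p+q)}\Big)\log P+O(1),
$$

where the $O(1)$ term depends only on $p$ and $q$.

Theorem 3 is proved in Appendix D.

**Remark 2 (No Approximation by Orders of Magnitude).** Multiplying the gains of a classical Gaussian MAC by factors close to one changes its capacity region by a bounded number of bits. The families with $\epsilon=0$ and $\epsilon=P^{-1/2}$ have gains that agree up to factors $1+O(P^{-1/2})$. Yet for $p=q=1$ their capacities differ by at least $(\frac14-o(1))\log P$. For three transmitters, therefore, no formula that is insensitive to such changes can be accurate to first order for all gains.

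## V. Examples

### A. Gaussian States

**Proposition 1.** Suppose that $x<0=\mu_1$, and let $s$ be a message with $y=y_{\{s\}}>x$. If all codewords are Gaussian states, the largest first-order rate of this message is $\max\{y,(y-x)/2\}$. Non-resonance is not required.

*Proof.* Coherent states achieve $y^+$. Next, fix a small $\varepsilon>0$. Let each transmitter with $\mu_t>x$ use a squeezed state with $\eta_t\operatorname{Var}(\hat q_t)=P^{x+\varepsilon}$, and let the others use vacuum. This takes $o(N_t)$ photons. Displacement and homodyne detection then achieve $(y-x-\varepsilon)/2$.

For the converse, (8) and (9) below and Lemma 1(ii) reduce the claim to a bound on $I_\rho(u,v)$. Here $\rho$ is a codeword of Transmitter 1, $u=P^{x+o(1)}$, and $v=P^{y+o(1)}$. By convexity we may take $\rho$ pure. A passive unitary and a displacement, which commute with the noise, make $\rho$ a product of squeezed vacua. After noise $u$, each mode has entropy $\frac12\log(\frac14+u^2+cu)+O(1)$ for some $c\ge1$. Therefore

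$$
I_\rho(u,v)\le\tfrac12\log\max\{1+4v^2,\ v/u\}+O(1),
$$

which gives the claim. ∎

### B. A Parity Rule

**Corollary 2.** Consider a non-resonant lossless family with $\alpha_t=\alpha$ and $\mu_t=-k_t$. Let $0=k_1\le\dots\le k_T$ be integers with greatest common divisor 1. If $\alpha$ is large enough in terms of $k_T$, a message known only to a transmitter $t$ with $k_t\ge1$ has first-order capacity

$$
\alpha-\frac{k_t}2+\begin{cases}0,&k_t\text{ even},\\ \operatorname{dist}(\alpha,\tfrac12+\mathbb Z),&k_t\text{ odd}.\end{cases}
$$

Gaussian states achieve exactly $\alpha-k_t/2$.

*Proof.* Write $k=k_t$, so that $x=-\alpha$ and $y=\alpha-k$. The last statement follows from Proposition 1. Put $\Delta=0$ for even $k$ and $\Delta=2\operatorname{dist}(\alpha,\frac12+\mathbb Z)$ for odd $k$. By Theorem 2, we must show that $\max_\gamma2\int_x^y\gamma=2\alpha-k+\Delta$.

Each reflection in (5) exchanges $\bigcup_j(2j,2j+1)$ and $\bigcup_j(2j-1,2j)$. The indicator of either set, restricted to $(x,\infty)$, is therefore admissible. The two integrals over $(x,y)$ have sum $2\alpha-k$ and differ by $|\operatorname{dist}(y,2\mathbb Z)-\operatorname{dist}(x,2\mathbb Z)|=\Delta$. This proves the lower bound.

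For the upper bound, let $W_-=(-\alpha,-y)$ and $W_+=(y,\alpha)$. Fix a coset $\zeta+2\mathbb Z$, and let $n_\pm(\zeta)$ be its number of points in $W_\pm$. Both windows have length $k$, and they are $2\alpha-k$ apart. Hence $\int_0^2\max\{n_-,n_+\}\,d\zeta=k+\Delta$.

We claim that the coset contains $\min\{n_-,n_+\}$ disjoint paths from $W_-$ to $W_+$, with positive steps of the form $2k_{t'}$ and interior points in $(-y,y)$. Call the $k$ residue classes of the coset modulo $2k$ *lanes*. The points of a window lie in distinct lanes. A step $2k$ keeps a path in its lane. Since the greatest common divisor is 1, the other steps make the lanes a strongly connected directed graph.

To vacate one lane and fill a vacant one, take a directed route between them and advance the paths on it, beginning with the one nearest its end. Every move then enters a vacant lane. So any set of occupied lanes can be changed into any other of the same size in a bounded number of moves. For large $\alpha$ we can make these moves at well-separated places in $(-y,y)$, which proves the claim.

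Let $\sigma(z)=1-\gamma(z)-\gamma(-z)\ge0$. Along a path $z_0<\dots<z_m$, (5) gives $\gamma(z_i)+\gamma(-z_{i+1})\le1$. Summing over $i$,

$$
\gamma(z_0)+\gamma(-z_m)\le1+\sum_{0<i<m}\sigma(z_i).
$$

Sum over the paths, bound the term of each unmatched endpoint by 1, and integrate over $\zeta$. We obtain

$$
2\int_{W_-}\gamma\le k+\Delta+\int_{-y}^y\sigma=k+\Delta+2y-2\int_{-y}^y\gamma,
$$

which is the required upper bound. ∎

## VI. Conclusions

We have found the first-order capacity region of non-resonant bosonic MACs with general message sets, and shown that resonance can reduce it. We have not determined the region at resonance. In Theorem 3(ii), the normalized capacity is only known to lie asymptotically between $1/2$, by Proposition 1, and the stated bound. Our results also do not give the exact region at finite energy or settle the keyless problem of [1].

## Appendix A: Proofs of Lemmas 1 and 2

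We use two standard decompositions. First, $\rho*u=\mathcal A_{1+u}\mathcal L_{1/(1+u)}\rho$. Second, a thermal attenuator with transmissivity $\eta$ and environment $\tau_{N'}$ equals $\mathcal A_G\mathcal L_{\eta/G}$, where $G=1+(1-\eta)N'$.

*Proof of Lemma 1.* (i) Revealing the label of a mixture cannot decrease the Holevo information, which gives convexity. The displaced state can be prepared from the classical sum of the displacement and the noise. The mutual information of that sum is $n\log(v/u)$.

(ii) A displacement of $\hat a$ by $\beta/\sqrt\eta$ displaces the output by $\beta$. The claim follows by data processing.

(iii) This is the entropy gain bound of [14]. Apply monotonicity of relative entropy to

$$
D(\rho\|\tau_M^{\otimes n})=-S(\rho)+n\log(1+M)+nN\log(1+1/M),
$$

and let $M\to\infty$. The bound on $H_\rho(u)$ follows from the first decomposition.

(iv) Dilate each of the two channels with a vacuum ancilla. The discarded modes have at most $(1-\lambda)N$ and $(G-1)(N+1)$ photons per mode. By the Araki–Lieb inequality, each channel raises the entropy by at most the entropy of its discarded modes. ∎

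*Proof of Lemma 2.* By convexity we may assume that $\rho$ is pure. Put $\lambda=1/(1+u)$ and $E(u)=\frac1nS(\mathcal L_\lambda\rho)$. The two outputs of a beam splitter with pure input have equal entropy, so $E(u)=E(1/u)$. Moreover,

$$
\begin{aligned}
E(u)&\overset{(a)}\le H_\rho(u)-\log(1+u)\overset{(b)}\le\tfrac1nS\big(\mathcal L_\lambda(\rho*u)\big)\\
&=\tfrac1nS\big((\mathcal L_\lambda\rho)*\lambda u\big)\overset{(c)}\le E(u)+g\Big(\frac{\lambda u}{1-\lambda}\Big)=E(u)+2,
\end{aligned}
$$

where

- (a) follows from Lemma 1(iii) for the amplifier;
- (b) follows from Lemma 1(iii) for the pure-loss channel;
- (c) follows from Lemma 1(ii), applied to the vacuum port of $\mathcal L_\lambda$.

Using this at $u$ and at $1/u$ gives

$$
|H_\rho(u)-H_\rho(1/u)-\log u|\le2. \tag{7}
$$

Applying (7) at $u$ and at $v$ proves (3). ∎

## Appendix B: Proof of Theorem 1

Fix $P$ and $R\in\mathcal C(P)$. By Fano's inequality and the Holevo bound, there is a code such that

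$$
\sum_{s\in\mathcal S}R_s\le\tfrac1nI(M_{\mathcal S};B^n|M_{\mathcal S^c})+1\qquad\text{for every }\mathcal S.
$$

Let $\rho_m$ be the output state given all messages, and let $\mathbb E$ denote the average over the messages.

Fix $\mathcal S$, and let $\bar\rho$ be the average of $\rho_m$ over $M_{\mathcal S}$. With sums over $t\in\mathcal T_{\mathcal S}$, put

$$
\eta=\sum\eta_t,\qquad v_{\mathcal S}=T\sum\eta_t(N_t+1)=P^{y_{\mathcal S}+o(1)}.
$$

Since noise does not decrease entropy,

$$
\tfrac1nI(M_{\mathcal S};B^n|M_{\mathcal S^c})\le\mathbb E\big[H_{\bar\rho}(v_{\mathcal S})-H_{\rho_m}(v_{\mathcal S})\big]+\mathbb EI_{\rho_m}(0,v_{\mathcal S}).
$$

The first term is the conditional Holevo information of $M_{\mathcal S}$ in the noisy output. Given $M_{\mathcal S^c}$, that output is obtained by a fixed channel from the mode $\hat c=\sum\sqrt{\eta_t/\eta}\,\hat a_t$ with added noise $w=v_{\mathcal S}/\eta$. By the Cauchy–Schwarz inequality, $\hat c$ has on average at most $w$ photons. Data processing and Lemma 1(iii) bound the first term by $g(2w)-\log(1+w)<3$. Hence

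$$
\sum_{s\in\mathcal S}R_s\le\mathbb EI_{\rho_m}(0,v_{\mathcal S})+4. \tag{8}
$$

For $u=\eta_t/(N_t+1)$, Lemma 1(ii), Lemma 1(iv), and the concavity of $g$ give $\mathbb EI_{\rho_m}(0,u)\le2g(1)=4$. For $u=\eta_0(N_0+1)$, Lemma 1(ii) applied to the thermal port gives the bound $g(2N_0+1)-g(N_0)<3$. Taking the largest of these values of $u$,

$$
\mathbb EI_{\rho_m}(0,u_0)\le4,\qquad u_0=P^{x+o(1)}. \tag{9}
$$

Finally, Lemma 1(ii) and Lemma 2, applied to the codeword of Transmitter $t$, give

$$
I_{\rho_m}(u,v)+I_{\rho_m}(\eta_t^2/v,\eta_t^2/u)\le\log(v/u)+4. \tag{10}
$$

Let $G_P(z)=\mathbb EI_{\rho_m}(0,P^z)/\log P$. By Lemma 1(i), this function is nonnegative, nondecreasing, and 1-Lipschitz. By (9), $G_P(x)\to0$. Along any sequence $P\to\infty$, the Arzelà–Ascoli theorem gives a subsequence on which $G_P$ converges locally uniformly to some $G$. Its derivative $\gamma$ takes values in $[0,1]$ and vanishes below $x$. In the limit, (10) reads

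$$
\int_z^{z'}\big[\gamma(w)+\gamma(2\mu_t-w)\big]\,dw\le z'-z\qquad\text{for all }z<z'.
$$

So $\gamma$ is admissible, and (8) becomes the inequality in (6). ∎

## Appendix C: Proof of Theorem 2

### A. Random Codebook Generation

Let $\sigma_1,\dots,\sigma_T$ be zero-mean $k$-mode states, called *seeds*, with at most $N_t/4$ photons per mode. Let $\rho_B$ be the resulting output. Transmitter $t$ displaces its seed by an independent Gaussian vector $X_t$ of variance $N_t/2$ per mode. For $\mathcal T\subseteq[T]$,

$$
\tfrac1kI(X_{\mathcal T};B|X_{\mathcal T^c})=I_{\rho_B}\Big(0,\tfrac12\sum_{t\in\mathcal T}\eta_tN_t\Big). \tag{11}
$$

Winter's theorem [15, Theorem 9] concerns a finite classical-quantum MAC with independent inputs. It states that private rates with $\sum_{t\in\mathcal T}\tilde R_t\le I(X_{\mathcal T};B|X_{\mathcal T^c})$ for all $\mathcal T$ lie in the capacity region. Its proof uses codebooks with i.i.d. letters.

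To apply it, round each $X_t$ toward zero on a finite grid, and then truncate $B$ to finite dimension. By lower semicontinuity of entropy and relative entropy, this loses arbitrarily little in (11). The expected photon number is at most $3N_t/4$, so the codebook meets its budget with probability tending to one.

We send each message $s$ through one transmitter that attains the maximum defining $y_{\{s\}}$. By (11) and Lemma 1(i), it now suffices to prove the following statement. For each admissible $\gamma$, each finite set $\mathcal Z\subset(x,\infty)$, and each $\varepsilon>0$, there are seeds such that, for all large $P$,

$$
I_{\rho_B}(0,P^z)\ge\Big(\int_x^z\gamma-\varepsilon\Big)\log P,\qquad z\in\mathcal Z. \tag{12}
$$

If $\mu_1\le x$, vacuum seeds suffice. Indeed, $\rho_B=\tau_{\eta_0N_0}$ and

$$
1+\eta_0N_0=\eta_0(N_0+1)+\sum_t\eta_t\le P^{x+o(1)},
$$

so $I_{\rho_B}(0,P^z)\ge(z-x-o(1))\log P$.

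From now on, let $x<\mu_1$. Then $\nu<0$, so $\eta_0\to0$ and $\mu_1=0$.

### B. Reduction to Sets of Levels

For measurable $\Omega\subseteq(x,-x)$, put $\bar\Omega=\bigcup_t(\Omega+2\mu_t)$ and

$$
\Phi_\Omega(z)=\tfrac12\Big[\,|(x,z)\setminus\bar\Omega|+|\Omega\cap(-z,\infty)|+(z+x)^+\Big].
$$

**Lemma 3.** Let $\Omega\subset(x,-x)$ be a finite union of closed intervals. For every small $\varepsilon>0$ and all large $P$, there are pure zero-mean single-mode seeds with $o(N_t)$ photons such that

$$
I_{\rho_B}(0,P^z)\ge(\Phi_\Omega(z)-C\varepsilon)\log P,\qquad z\in\mathcal Z.
$$

The constant $C$ does not depend on $\varepsilon$ or $P$.

To deduce (12), let $\Omega_\kappa=\{w\in(x,-x):\gamma(-w)>\kappa\}$ for $\kappa\in(0,1)$. By (5), $\gamma<1-\kappa$ almost everywhere on $\bar\Omega_\kappa$. Hence

$$
2\Phi_{\Omega_\kappa}(z)\ge|\{w\in(x,z):\gamma(w)\ge1-\kappa\}|+|\{w\in(x,z):\gamma(w)>\kappa\}|.
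$$

The right side is a sum of monotone functions of $\kappa$, and its integral over $\kappa$ is $2\int_x^z\gamma$. Approximate this integral by an average over $k$ values of $\kappa$. Then approximate each $\Omega_\kappa$ in measure by a finite union of closed intervals. The tensor product of the $k$ seeds given by Lemma 3 satisfies (12).

The rest of this appendix proves Lemma 3. Call Transmitter $t$ *active* if $\mu_t>x$; the others use vacuum. Take $\varepsilon$ so small that $\Omega\subset(x+3\varepsilon,-x-\varepsilon)$ and $\mu_t>x+3\varepsilon$ for all active $t$. Put $\theta=\sqrt P$, so that level $z$ corresponds to amplitude $\theta^z$. We write $F\lesssim F'$ if $F\le\theta^{C\varepsilon}F'$ for all large $P$, with $C$ independent of $\varepsilon$. We write $F\approx F'$ if this holds in both directions.

### C. Aligned Generators

Identify functions of $P$ that agree for large $P$. Let $V_D(e)$ be the additive group generated by the monomials of Definition 3 that have degree at most $D$ and order $e$. It is free of finite rank. By non-resonance, each nonzero element has size $\theta^{2e+o(1)}$. Multiplication by $\lambda_t$ maps $V_D(e)$ injectively into $V_{D+1}(e+\mu_t)$.

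The total rank $r_D=\sum_e\operatorname{rank}V_D(e)$ lies between 1 and $(D+1)^T$. We can therefore fix $D$ such that $r=r_D$ and $r'=r_{D+1}$ satisfy $r'\le(1+\varepsilon)r$. Fix bases of all the groups $V_D(e)$ and $V_{D+1}(e)$. Let the integer $K$ bound the coordinates of $\lambda_tv$, for all $t$ and all basis elements $v$ of the groups $V_D(e)$.

For an integer $Q$, put $Q'=4TrKQ$ and $\Lambda=(2Q'+1)^{r'}$. Fix $Q$ so large that $Q^r\ge\Lambda^{1-2\varepsilon}$ and $\log Q\ge1/\varepsilon$.

Let $U_j\in[1,2]$, $j\in\mathbb Z$, be numbers to be chosen. The *generators* of block $(j,e)$ are the numbers $U_j\Lambda^jv$, where $v$ runs over the basis of $V_D(e)$. The *auxiliary generators* of that block are defined in the same way from $V_{D+1}(e)$. The block and its generators have *level* $2e+j\log_\theta\Lambda$.

Let $W$ be a fixed finite union of bounded intervals. The number $\#(W)$ of generators with level in $W$ is $r|W|\log_\Lambda\theta+O(1)$. Our choice of $Q$ gives

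$$
(cQ)^{\#(W)}\approx\theta^{|W|}\qquad\text{for }\tfrac12\le c\le5. \tag{13}
$$

A *word* assigns an integer in $[-Q',Q']$ to each of finitely many auxiliary generators. Its *value* is the resulting linear combination. The number of words supported on an interval of levels of length $L$ is at most

$$
(2Q'+1)^{r'(1+L\log_\Lambda\theta)}=\Lambda\theta^L. \tag{14}
$$

**Lemma 4 (Separation).** Fix finitely many reals $z$. For large $P$, the $U_j$ can be chosen so that, for each of these $z$, every nonzero word supported on levels in $(z,-x)$ has a value of modulus at least $\theta^{z-\varepsilon}$.

*Proof.* Choose the $U_j$ independently and uniformly. Consider a nonzero word, and let $(j,e)$ be a nonzero block of the highest level $w$. The coefficient of $U_j$ in its value is $\Lambda^j\sum_{e'\le e}v_{e'}$, where $v_{e'}\in V_{D+1}(e')$ and $v_e\ne0$. The $v_{e'}$ range over a finite set that does not depend on $P$. By non-resonance, the coefficient has size $\theta^{w+o(1)}$, uniformly over words.

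Conditioning on the other $U$'s, the probability that the value has modulus below $\theta^{z-\varepsilon}$ is at most $\theta^{z-\varepsilon-w+o(1)}$. By (14), at most $\Lambda\theta^{w-z}$ words have this highest block. There are $O(\log\theta)$ blocks, so the total failure probability is at most $\theta^{-\varepsilon+o(1)}$. ∎

We apply Lemma 4 to the level $x+3\varepsilon$ and to the levels $\pm z$, $z\in\mathcal Z$.

### D. The Seeds

For active $t$, take the generators whose level $w$ satisfies $w\in\Omega$ and $w+2\mu_t>x+3\varepsilon$. Let $\mathcal G_t$ consist of their products with $\lambda_t$. Each product is an integer combination of the auxiliary generators of a single block of level $w+2\mu_t$, and we assign it this level.

Multiplication by $\lambda_t$ is injective. Hence a nonzero vector of integer digits on $\mathcal G_t$, each of modulus at most $4Q$, gives a nonzero word. The same holds for digits from several transmitters, provided that no level is used by two of them.

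Let $\delta=\theta^{x+\varepsilon}$ and $\operatorname{tri}(s)=(1-|s|)^+$. In the variable $\xi_t=\sqrt{\eta_t}\,q_t$, the seed of Transmitter $t$ has wave function proportional to

$$
f_t(\xi)=\sum_{(i_\omega)\in\mathbb Z^{\mathcal G_t}}\Big[\prod_{\omega\in\mathcal G_t}\operatorname{tri}\Big(\frac{i_\omega}Q\Big)\Big]\operatorname{tri}\Big(\frac{\xi-\sum_\omega i_\omega\omega}\delta\Big).
$$

By Lemma 4, the peaks are disjoint. Thus $0\le f_t\le1$ and $f_t(0)=1$. The function $f_t$ is a convolution of triangular kernels, which have nonnegative Fourier transforms. Consequently,

$$
f_t(\xi)=\int e^{ik\xi}\,\pi_t(dk)\quad\text{for a probability measure }\pi_t. \tag{15}
$$

Let $A_t$ be the support of $f_t$, and put $Z=\sum_tA_t$. Here and below, sums and products run over the active transmitters unless stated otherwise. Put $h_t=|(\Omega+2\mu_t)\cap(x,\infty)|$ and $\bar h=|\bar\Omega\cap(x,\infty)|$. Then

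$$
\|f_t\|_2^2\approx|A_t|\approx\theta^{x+h_t},\qquad|A_t+\lambda_tA_1|\lesssim\theta^{x+h_t},\qquad|Z|\lesssim\theta^{x+\bar h}. \tag{16}
$$

The first estimate follows from (13) and $\sum_i\operatorname{tri}(i/Q)^2\ge2Q/3$. For the second, every point of $A_t+\lambda_tA_1$ is within $\theta^{x+4\varepsilon}$ of a combination of $\mathcal G_t$ with digits of modulus at most $2Q$. For the third, every point of $Z$ is within $T\delta$ of the value of a word supported on $\bar\Omega\cap(x,\infty)$, and (14) applies.

The seeds are real and even, so they have zero mean. On $A_t$ we have $|\xi|\le\theta^{2\mu_t-x-\varepsilon+o(1)}$, and $\langle\hat p_t^2\rangle=3\eta_t/\delta^2$. The photon number is therefore at most $P^{\mu_t-x-\varepsilon+o(1)}$. This is $o(N_t)$ by (4).

### E. Entropy of the Output

Let $\eta=\sum\eta_t$, and let $\rho_C$ be the state of $\sum\sqrt{\eta_t/\eta}\,\hat a_t$. Change variables by $\xi_t=\lambda_ts+\xi'_t$, where $\sum\xi'_t=0$. Normalize the measure on this hyperplane so that $ds\,d\xi'=d\xi$.

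In the coordinates $q_t$, this decomposition is orthogonal, and $s$ is proportional to the position of $C$. The spectrum of $\rho_C$ therefore consists of the normalized squared singular values of the kernel

$$
\Psi(s,\xi')=\prod f_t(\lambda_ts+\xi'_t).
$$

The kernel is supported in $Z'\times Y$, where $Z'=Z/\sum\lambda_t$ and $Y$ is the projection of $\prod A_t$ on the hyperplane. We have $|Z'|\le|Z|$. By (15), $\Psi$ is an average of rank-one kernels of modulus $1_{Z'}(s)1_Y(\xi')$. Its trace norm is thus at most $\sqrt{|Z||Y|}$.

Over each point of $Y$, the fiber of $\prod(A_t+\lambda_tA_1)$ contains a translate of $A_1$. Hence $|Y||A_1|\le\prod|A_t+\lambda_tA_1|$. Bounding the entropy by the Rényi entropy of order $1/2$ and using (16),

$$
S(\rho_C)\le\log\frac{|Z||Y|}{\prod\|f_t\|_2^2}\le(\bar h-|\Omega|+C\varepsilon)\log\theta. \tag{17}
$$

If only one transmitter is active, $\rho_C$ is pure and the last bound is immediate.

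The state $\rho_B$ arises from $\rho_C$ through a thermal attenuator with

$$
(1-\eta)(N'+1)=\eta_0(N_0+1)+\sum_{t\text{ inactive}}\eta_t\le P^{x+o(1)}.
$$

The state $\rho_C$ has at most $P^{-x-\varepsilon+o(1)}$ photons. By Lemma 1(iv), $S(\rho_B)\le S(\rho_C)+o(1)$.

### F. Entropy of the Noisy Output

Fix $z\in\mathcal Z$ and $u=\theta^{2z}$. Let $F_w$ be the convolution, over the active transmitters, of the functions

$$
\xi\mapsto f_t(\xi)f_t(\xi+\eta_tw)/\|f_t\|_2^2.
$$

Characteristic functions multiply under (1), so $|\chi_{\rho_B}(k,w)|\le|\int F_w(\xi)e^{ik\xi}d\xi|$. The function $F_w$ is nonnegative, has integral at most 1, and vanishes unless $\eta_1w\in A_1-A_1$. By Parseval's identity,

$$
\begin{aligned}
\operatorname{Tr}(\rho_B*u)^2&=\frac1{2\pi}\iint|\chi_{\rho_B}(k,w)|^2e^{-u(k^2+w^2)}\,dk\,dw\\
&\le\theta^{-z}\int e^{-uw^2}\iint F_w(\xi)F_w(\tilde\xi)\,e^{-(\xi-\tilde\xi)^2/(4u)}\,d\xi\,d\tilde\xi\,dw\\
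&\lesssim\theta^{-z}\cdot\sup_{w,\ |J|=\theta^z}\int_JF_w\cdot\sup_{|J|=\theta^{-z}}|(A_1-A_1)\cap J|,
\end{aligned} \tag{18}
$$

where $J$ runs over intervals.

Consider the first supremum. By (16), $F_w$ is at most $\theta^{C\varepsilon}$ times the density of a sum of independent uniform points of the sets $A_t$. The digits of these points are independent and uniform. Partition $\bar\Omega\cap(\max\{z,x+3\varepsilon\},\infty)$ into finite unions of intervals $W_t\subseteq\Omega+2\mu_t$. For each $t$, leave free the digits of Transmitter $t$ with level in $W_t$, and condition on everything else.

By Lemma 4, distinct choices of the free digits give sums at least $\theta^{z-\varepsilon}$ apart. At most $1+\theta^\varepsilon$ of these sums fall in $J$. By (13),

$$
\int_JF_w\lesssim\theta^{-|\bar\Omega\cap(z,\infty)|}. \tag{19}
$$

The second supremum is trivially at most $\theta^{-z}$. If $-z>x$, fix the digits of a point of $A_1-A_1$ at levels up to $-z$. By Lemma 4, at most $\theta^{3\varepsilon}$ choices of the other digits give a peak that meets $J$. Each peak has width $4\delta$, so the supremum is $\lesssim\theta^{x+|\Omega\cap(x,-z)|}$. In both cases,

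$$
|(A_1-A_1)\cap J|\lesssim\theta^{\,x+|\Omega\cap(-\infty,-z)|-(z+x)^+}. \tag{20}
$$

Since $S(\rho)\ge-\log\operatorname{Tr}\rho^2$, the estimates (17)–(20) yield

$$
\begin{aligned}
\frac{I_{\rho_B}(0,u)}{\log\theta}&\ge z+|\bar\Omega\cap(z,\infty)|-x-|\Omega\cap(-\infty,-z)|+(z+x)^+-\bar h+|\Omega|-C\varepsilon\\
&=2\Phi_\Omega(z)-C\varepsilon.
\end{aligned}
$$

As $\log P=2\log\theta$, this proves Lemma 3. Together with Theorem 1, it proves Theorem 2. ∎

## Appendix D: Proof of Theorem 3

In case (i) the family is non-resonant, with $(\mu_1,\mu_2,\mu_3)=(0,0,-1)$, $x=-1$, and $y=0$. The indicator of $(-1,0)$ is admissible, so Theorem 2 gives the claim.

In case (ii), let $\lambda=\eta_1/(\eta_1+\eta_2)$, and let $\rho_C$ denote the state of $\sqrt\lambda\,\hat a_1+\sqrt{1-\lambda}\,\hat a_2$. Put

$$
\hbar=q\lambda-p(1-\lambda)=\Theta(P^{-1/2}),\qquad u=\hbar^2/2,\qquad r=p+q-1.
$$

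We take $P$ large, so that $0<\hbar\le1$. All constants below depend only on $p$ and $q$.

### A. A Purity Bound

The next lemma uses two known ideas. A convolution of Wigner functions describes a state for more than one value of Planck's constant [16]. Also, purity can be expressed through the photon number in the difference mode of two copies [17].

**Lemma 5.** Let the two $n$-mode inputs be independent, with the first in a pure state $\varphi$. Then

$$
\big[\operatorname{Tr}(\rho_C*u)^2\big]^r\le(K/\hbar)^n\sup_\beta|\langle\beta|\varphi\rangle|^2,
$$

where $K$ is a constant and $\beta$ runs over coherent states.

*Proof.* For a function $X$ on $\mathbb R^{2n}$, put $J_X(v)=(2\pi)^{-n}\int|X(\zeta)|^2e^{-v|\zeta|^2}d\zeta$. Then $J_{\chi_\rho}(v)=\operatorname{Tr}(\rho*v)^2$.

Let $\rho_-$ be the state of the difference modes of $\rho\otimes\rho$, so that $|\chi_\rho(\zeta)|^2=\chi_{\rho_-}(\sqrt2\,\zeta)$. Let $\hat N$ be the total photon number. The operator $(v+\frac12)^{-n}\big(\frac{2v-1}{2v+1}\big)^{\hat N}$ has characteristic function $e^{-v|\zeta|^2/2}$. For $v\ge\frac12$ this is the formula for a thermal state, and it extends analytically to all $v>0$. Parseval's identity gives

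$$
J_{\chi_\rho}(v)=(1+2v)^{-n}\operatorname{Tr}\Big[\rho_-\Big(\frac{2v-1}{2v+1}\Big)^{\hat N}\Big].
$$

Replacing $v$ by $1/(4v)$ changes only the sign of the ratio. Therefore

$$
J_{\chi_\rho}(v)\le(2v)^{-n}J_{\chi_\rho}\big(1/(4v)\big),\qquad0<v\le\tfrac12. \tag{21}
$$

Let $X_1(\zeta)=\chi_\varphi(\sqrt\lambda\,\zeta)$ and $X_2(\zeta)=\chi_{\rho_2}(\sqrt{1-\lambda}\,\zeta)$, where $\rho_2$ is the second input. Put $X=X_1^qX_2^p$. Prepare $q$ systems $\hat a_i$ in the state $\varphi$, and $p$ systems $\hat a'_j$ in the transpose of $\rho_2$. By the definition of $\hbar$, the operators

$$
\hbar^{-1/2}\Big(\sqrt\lambda\sum_{i=1}^q\hat a_i+\sqrt{1-\lambda}\sum_{j=1}^p\hat a_j'^{\dagger}\Big)
$$

satisfy the canonical commutation relations. Their state has characteristic function $X(\zeta/\sqrt\hbar)$. Hence

$$
J_X(u)\overset{(a)}\le\hbar^{-n}J_X(\tfrac12)\overset{(b)}\le(\lambda\hbar)^{-n}J_{\chi_\varphi}(\tfrac12)\overset{(c)}\le(\lambda\hbar)^{-n}\sup_\beta|\langle\beta|\varphi\rangle|^2,
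$$

where

- (a) follows from (21) for this state, with $v=\hbar/2$;
- (b) follows from $|X|\le|X_1|$ and $\lambda\le1$;
- (c) follows from $J_{\chi_\varphi}(\frac12)=\pi^{-n}\int|\langle\beta|\varphi\rangle|^4d^{2n}\beta$.

Finally, $(X_1X_2)^r=X\,X_1^{p-1}X_2^{q-1}$. Hölder's inequality gives

$$
J_{X_1X_2}(u)^r\le J_X(u)\,J_{X_1}(u)^{p-1}J_{X_2}(u)^{q-1}.
$$

We have $X_1X_2=\chi_{\rho_C}$, $J_{X_1}(u)\le\lambda^{-n}$, and $J_{X_2}(u)\le(1-\lambda)^{-n}$. The lemma follows. ∎

### B. From Purity to Entropy

**Lemma 6.** Let the two inputs be independent and of finite energy, with the first in a pure state $\psi$. Then

$$
H_\psi(1)\le rH_{\rho_C}(u)+\log(1/\hbar)+O(1).
$$

*Proof.* Let $Q_\psi(\beta)=|\langle\beta|\psi\rangle|^2$. Let $W=-\frac1n\pi^{-n}\int Q_\psi\log Q_\psi$ be the Wehrl entropy per mode, which is finite.

We first show that $H_\psi(1)\le W+2$. The von Neumann entropy of $\psi*1$ is at most its Wehrl entropy [18]. The latter exceeds $nW$ by the mutual information between the added displacement and a heterodyne outcome. The same shift of the outcome can be produced by displacing the vacuum port of the heterodyne detector. This information is therefore at most $ng(1)=2n$.

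Now take $k$ copies of both inputs, and let $k\to\infty$. Let $A$ be the set of $\beta\in\mathbb C^{nk}$ with $|\langle\beta|\psi^{\otimes k}\rangle|^2\le2^{-nk(W-1)}$. Define

$$
|\varphi\rangle=\pi^{-nk}\int_A|\beta\rangle\langle\beta|\psi^{\otimes k}\rangle\,d^{2nk}\beta.
$$

By the law of large numbers, the heterodyne probability of $A$ tends to one. Hence $\|\varphi-\psi^{\otimes k}\|\to0$. Since $\pi^{-1}\int e^{-|\beta|^2/2}d^2\beta=2$, every coherent state $\beta'$ satisfies

$$
|\langle\beta'|\varphi\rangle|^2\le4^{nk}\,2^{-nk(W-1)}.
$$

The state $(\rho_C*u)^{\otimes k}$ has a typical subspace of dimension at most $2^{nk(H_{\rho_C}(u)+1)}$. Replace $\psi^{\otimes k}$ by the normalized $\varphi$. The noisy output still has weight at least $1/2$ on that subspace, so its purity is at least $\frac142^{-nk(H_{\rho_C}(u)+1)}$. Lemma 5 now gives

$$
W\le r\big(H_{\rho_C}(u)+1\big)+\log(K/\hbar)+3,
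$$

which proves the lemma. ∎

### C. Converse

For the message of Transmitter 3, $v_{\mathcal S}=O(1)$ in (8). By Lemma 1(i) and (ii), its rate is at most $\mathbb EI_{\rho_C}(0,1)+O(1)$. By convexity, we may decompose the codewords of Transmitter 1 into pure states $\psi$ and include this choice in $\mathbb E$.

We bound $I_{\rho_C}(0,1)$ in two ways:

$$
\begin{aligned}
I_{\rho_C}(0,1)&\le H_\psi(1)+\log(1/\lambda),\\
I_{\rho_C}(0,1)&=H_{\rho_C}(1)-H_{\rho_C}(u)+I_{\rho_C}(0,u).
\end{aligned}
$$

The first line follows from Lemma 1(i) and (ii). Adding it to $r$ times the second line and applying Lemma 6,

$$
(r+1)I_{\rho_C}(0,1)\le rH_{\rho_C}(1)+rI_{\rho_C}(0,u)+\log(1/\hbar)+O(1).
$$

The state $\rho_C$ has on average at most $2P$ photons per mode. Thus $\mathbb EH_{\rho_C}(1)\le\log P+O(1)$. Since $u=O(1/P)$, Lemma 1(iv) gives $\mathbb EI_{\rho_C}(0,u)=O(1)$. Therefore $(r+1)C_3\le(r+\frac12)\log P+O(1)$, which is the claim. ∎

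## Appendix E: Proof of Corollary 1

The converse in Appendix B remains valid when we condition on the keys and include them in $\mathbb E$.

For achievability, use the $k$-mode seeds of Appendix C with displacement variance $N_t$. A vacuum seed then averages exactly to $\tau_{N_t}^{\otimes k}$. Any other seed $\sigma_t$ is pure and has $\bar n_t=o(N_t)$ photons per mode, with $N_t\to\infty$. Its displacements resolve the identity, so Jensen's inequality gives the Berezin–Lieb bound $H_{\sigma_t}(N_t)\ge\log(eN_t)$ [18]. Hence

$$
\tfrac1kD\big(\sigma_t*N_t\,\|\,\tau_{N_t}^{\otimes k}\big)\le\log(1+1/N_t)+(\bar n_t/N_t)\log e\to0.
$$

By Pinsker's inequality, after fine enough rounding we have a finite ensemble whose average is within $o(1)$ of $\tau_{N_t}^{\otimes k}$ in trace distance.

Purify this average with a reference that records the label. By Uhlmann's theorem, there is a purification of $\tau_{N_t}^{\otimes k}$, on an enlarged reference, within $o(1)$ of it. Measure the label on the latter, merging the remaining subspace into one outcome. This gives a finite ensemble with average exactly $\tau_{N_t}^{\otimes k}$, whose classical-quantum state is within $o(1)$ of the original.

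We use the following consequence of [19, Lemma 17]. Suppose that two states are at trace distance at most $\delta$, and that $B$ consists of a fixed number of modes with at most $E$ photons in both. Then the conditional entropies of $B$ differ by $O(\sqrt\delta\log(2+E/\delta))+O(1)$. Here $\delta=o(1)$ and $E=P^{O(1)}$, so the conditional informations change by $o(\log P)$.

Let each key be the transmitter's i.i.d. random codebook, drawn from the new ensemble. The rates of Theorem 2 are achieved up to $o(\log P)$. Averaged over the keys, the input is exactly $\bigotimes_t\tau_{N_t}^{\otimes n}$, so the code is covert and meets its photon budgets. ∎
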